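# Exact asymptotics for empirical Bayesian estimation of a very smooth drift of a diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothness and the scale of a Gaussian series prior for the periodic drift of a diffusion can be estimated together by marginal maximum likelihood. We determine what this estimator does when the smoothness parameter is not bounded above and the drift is smoother than every prior in the family. It turns into a model selection rule, which overshoots the required dimension by an explicit amount.

For a trigonometric polynomial with $d\ge2$ coefficients, the selected dimension is the least $m$ with $m!>d^m$. The posterior contracts at the parametric rate, and we find its limit. For analytic drifts with regularly decaying coefficients the overshoot is a factor $e/2$, and ordinary $L^2$-credible balls have asymptotically exact coverage. On the Gevrey scale, exact coverage gives way to coverage one at exponent $1/2$.

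### Summary

A path of $dX_t=\theta_0(X_t)dt+dW_t$ is observed up to time $T$. The periodic drift receives the prior $s\sum_{k\le T}k^{-\alpha-1/2}Z_k\phi_k$, and the marginal likelihood is maximised over all $\alpha\ge\delta$ and $s>0$. Let $\hat N$ be the real index at which the fitted prior variance equals $1/T$.

If the last non-zero Fourier coefficient of $\theta_0$ has index $d\ge2$, then $\hat N$ converges to the integer $m=\min\{k:k!>d^k\}$. The fitted prior is asymptotically flat in the first $m-1$ coordinates and removes those after the $m$th. It shrinks the $m$th coordinate by a random factor that solves a quadratic equation.

If the coefficients decay like $\exp(-ak^\gamma)$, then $\hat N$ is asymptotically $e(1+\gamma)^{-1/\gamma}$ times the index at which they reach the noise level. We obtain the exact asymptotic loss and coverage. The coverage is nominal for $\gamma>1/2$ and tends to one for $\gamma<1/2$. If the decay is only an upper bound, the squared loss can be larger by a factor of order $\log T$, and no more.

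## 1. Introduction

Diffusions on the circle are used to model angular data, for instance in molecular dynamics (Papaspiliopoulos et al., 2012). The observation is a path $X^T=(X_t:0\le t\le T)$ of a weak solution of

$$dX_t=\theta_0(X_t)\,dt+dW_t,\qquad X_0=0,\tag{1}$$

where $W$ is a Brownian motion and $\theta_0$ is continuous, 1-periodic and of mean zero. Gaussian priors on $\theta_0$ are conjugate. Contraction rates for them are given by Pokern, Stuart and van Zanten (2013) and van Waaij and van Zanten (2016).

Van Waaij (2019) studies empirical Bayes for the prior $\Pi_\lambda$, $\lambda=(\alpha,s)$, which is the law of

$$s\sum_{k=1}^{\lfloor T\rfloor}k^{-\alpha-1/2}Z_k\phi_k.\tag{2}$$

Here the $Z_k$ are independent standard normal variables, $\phi_{2k-1}(x)=\sqrt2\sin(2\pi kx)$ and $\phi_{2k}(x)=\sqrt2\cos(2\pi kx)$. In that paper the marginal maximum likelihood estimator (MMLE) is taken over both hyper-parameters, in the set

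$$\Lambda_1=\big\{(\alpha,s):\tfrac12+\delta\le\alpha\le\sqrt{\log T},\ \ T^{-1/(4+4\alpha)}\le s\le T^\alpha\big\}.\tag{3}$$

This gives the optimal rate for every Sobolev smoothness. The paper notes that very different pairs $(\alpha,s)$ can give the same rate. We ask which pair the marginal likelihood selects when the ceiling on $\alpha$ is removed and $\theta_0$ is a trigonometric polynomial or an analytic function.

The closest earlier results concern the white noise model, which we quote with $T$ as the sample size. Estimating only $s$ gives polynomially suboptimal rates for very smooth truths (Szabó, van der Vaart and van Zanten, 2013). Estimating only $\alpha$, Knapik et al. (2016, theorem 2.3) reach the analytic minimax rate $\sqrt{\log T/T}$ up to a factor $\exp(O(\sqrt{\log T}\log\log T))$. For finitely many non-zero coefficients, Szabó, van der Vaart and van Zanten (2015, theorem 3.14) reach $T^{-1/2}$ up to a factor $\exp(O(\sqrt{\log T}))$.

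Joint estimation of smoothness and scale is studied for finite smoothness by Agapiou and Savva (2024), and for noiseless interpolation by Petit (2022). The general theory of Rousseau and Szabó (2017) locates the MMLE in a set defined by small ball probabilities, and does not give rates below $\sqrt{\log T/T}$. Limits of the MMLE in models of fixed dimension are treated by Petrone, Rousseau and Scricciolo (2014).

Credible balls in $L^2$ need not have their nominal coverage (Cox, 1993; Freedman, 1999). For balls based on the MMLE, the coverage results of Szabó, van der Vaart and van Zanten (2015) and Rousseau and Szabó (2020) inflate the radius. So does the result of Hadji and Szabó (2021) for analytic truths, which uses exponentially decaying prior variances and gives diameter $O(\log T/\sqrt T)$. Ray (2017) obtains exact coverage by changing the geometry of the credible set.

We find that the joint MMLE takes $\alpha$ of order $\log T$, so that (2) imitates a truncated prior. The location of the truncation has a simple explanation. The logarithm of the prior variance is a straight line as a function of $\log k$. This line has to stay above the logarithms of the detectable squared coefficients. The marginal likelihood charges for the height of the line above the noise level, summed over $k$. The cheapest line touches the coefficients at about $1/e$ times the index at which it meets the noise level. Thus the MMLE undersmooths, and this is what makes exact coverage possible. To our knowledge, theorems 1 and 2 below are new in the white noise model too.

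## 2. The unrestricted marginal maximum likelihood estimator and its posterior

The likelihood and the marginal likelihood are

$$\mathcal L(\theta)=\exp\Big(\int_0^T\theta(X_t)dX_t-\frac12\int_0^T\theta(X_t)^2dt\Big),\qquad \mathcal M(\lambda)=\int\mathcal L(\theta)\,d\Pi_\lambda(\theta).$$

Fix $\delta>0$ and let $\Lambda=[\delta,\infty)\times(0,\infty)$. The MMLE $\hat\lambda=(\hat\alpha,\hat s)$ is any measurable element of $\Lambda$ with $\mathcal M(\hat\lambda)\ge(1-\epsilon_T)\sup_\Lambda\mathcal M$, where $\epsilon_T\to0$ is deterministic. Its *cut-off* is

$$\hat N=(T\hat s^2)^{1/(2\hat\alpha+1)}.$$

Let $\hat\theta$ be the mean of the empirical posterior $\Pi_{\hat\lambda}(\cdot\mid X^T)$. With $\|\cdot\|$ the norm of $L^2[0,1]$, put

$$\mathrm{Risk}_T=\int\|\theta-\theta_0\|^2\,d\Pi_{\hat\lambda}(\theta\mid X^T).$$

A bound on this quantity gives a contraction rate by Markov's inequality. For fixed $q\in(0,1)$, the credible radius $R_T$ is defined by $\Pi_{\hat\lambda}(\|\theta-\hat\theta\|\le R_T\mid X^T)=q$.

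Write $\theta_0=\sum_k\theta_{0,k}\phi_k$, and identify $H_j=\operatorname{span}(\phi_1,\dots,\phi_j)$ with $\mathbb R^j$. Let $\rho(x)\propto\exp(2\int_0^x\theta_0)$ be the invariant probability density on the circle, and set

$$\Gamma_{(j)}=\Big(\int_0^1\phi_k\phi_l\,\rho\Big)_{k,l\le j},\qquad I_1=\int_0^1\rho^{-1},\qquad I_2=\int_0^1\rho^{-2}.$$

Matrices of different sizes are padded with zeros, after any inversion. Limits of random quantities are in probability under $\theta_0$, as $T\to\infty$, unless stated otherwise.

For an integer $d\ge1$ define

$$m=\min\{k:k!>d^k\},\qquad \omega=\frac{\log\big(d^{m-1}/(m-1)!\big)}{\log(m/d)}\in[0,1).\tag{4}$$

For $d=1,\dots,6$ we have $m=2,4,7,9,12,14$. By Stirling's formula $m/d\to e$ as $d\to\infty$.

**Theorem 1.** *Let $\theta_0\in H_d$ with $\theta_{0,d}\ne0$. Let $\tilde\theta_j$ be the maximum likelihood estimator in $H_j$, let $\zeta^2=2\log\big(\mathcal L(\tilde\theta_m)/\mathcal L(\tilde\theta_{m-1})\big)$, and let $v_*$ be the largest solution in $[0,1)$ of*

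$$v=\omega+\zeta^2v(1-v).$$

*Then $\zeta^2$ converges in law to $\chi^2_1$, and the following hold.*

1. *$\mathrm{Risk}_T=O_P(1/T)$.*
2. *The quadratic Wasserstein distance between the empirical posterior and*
$$\mathcal N\Big((1-v_*)\tilde\theta_{m-1}+v_*\tilde\theta_m,\ \ T^{-1}\big[(1-v_*)\Gamma_{(m-1)}^{-1}+v_*\Gamma_{(m)}^{-1}\big]\Big)$$
*is $o_P(T^{-1/2})$.*
3. *$\hat s^2d^{-2\hat\alpha-1}\to\theta_{0,d}^2/(m-1+\omega)$. If $d\ge2$, then $\omega>0$ and*
$$\hat N\to m,\qquad \frac{2\hat\alpha}{\log T}\to\frac1{\log(m/d)}.$$

Next let $\theta_0$ have infinitely many non-zero coefficients. We say that it has *regular decay of index* $\gamma\in(0,\infty)$ if

$$\psi(k)=-\log\sum_{j\ge k}\theta_{0,j}^2\quad\text{satisfies}\quad\lim_{k\to\infty}\frac{\psi(\lceil xk\rceil)}{\psi(k)}=x^\gamma\quad\text{for all }x>0.\tag{5}$$

This holds if $|\theta_{0,k}|=\exp(-(a+o(1))k^\gamma)$ with $a>0$. It therefore holds for almost every draw from a Gaussian series with such standard deviations. Individual coefficients may vanish: the analytic drift $\sin(2\pi x)/(2+\cos(2\pi x))$ satisfies (5) with $\gamma=1$. Put

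$$n=n_T=\min\{k:\psi(k)\ge\log T\},\qquad y_\gamma=\frac e{(1+\gamma)^{1/\gamma}}\in(1,e),\qquad b_\gamma=\frac\gamma{1+\gamma}.$$

Then $n=(\log T)^{1/\gamma+o(1)}$. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Let $\theta_0$ have regular decay of index $\gamma$. Then the following hold.*

1. *$\hat N/n\to y_\gamma$ and $2\hat\alpha/\log T\to b_\gamma$.*
2. *$T\|\hat\theta-\theta_0\|^2/n\to y_\gamma I_1$ and $TR_T^2/n\to y_\gamma I_1$.*
3. *The coverage of the credible ball is*
$$P_{\theta_0}\big(\|\hat\theta-\theta_0\|\le R_T\big)=\Phi\Big(\Phi^{-1}(q)+\frac{I_1}{b_\gamma}\sqrt{\frac{y_\gamma}{2I_2}}\,\frac{\sqrt n}{\log T}\Big)+o(1).$$
*In particular it tends to $q$ if $\gamma>1/2$, and to $1$ if $\gamma<1/2$.*

For geometrically decaying coefficients the rate is $\sqrt{\log T/T}$, and $y_1=e/2$. The proof also shows that hyper-parameters chosen with knowledge of $\theta_0$ attain part 2 with any $y>1$ in place of $y_\gamma$. So the factor $y_\gamma$ is due to the marginal likelihood, and is not forced by the family of priors.

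The last theorem shows that the Sobolev rates survive the enlargement of $\Lambda_1$, that (5) cannot be weakened to an upper bound on the coefficients, and that theorem 1 needs both hyper-parameters to be free.

**Theorem 3.**

1. *If $\sum_kk^{2\beta}\theta_{0,k}^2<\infty$ with $\beta>0$, then $\mathrm{Risk}_T=O_P(T^{-2\beta/(1+2\beta)})$.*
2. *If $\gamma>0$ and*
$$\sum_ke^{ak^\gamma}\theta_{0,k}^2<\infty\quad\text{for some }a>0,\tag{6}$$
*then $\mathrm{Risk}_T=O_P((\log T)^{1+1/\gamma}/T)$.*
3. *For every $\gamma>0$ there are a drift satisfying (6), a constant $c>0$ and a sequence $T_j\to\infty$ along which the coverage tends to zero and $P_{\theta_0}\big(T\|\hat\theta-\theta_0\|^2\ge c(\log T)^{1+1/\gamma}\big)\to1$.*
4. *Let $\theta_0$ be as in theorem 1, with $d\ge2$. Replace $\Lambda$ by $\Lambda_1$, or by the subset of $\Lambda$ on which one of the two hyper-parameters has a fixed value. Then for some $c>0$,*
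$$\Pi_{\hat\lambda}\big(T\|\theta-\theta_0\|^2\le e^{c\sqrt{\log T}}\mid X^T\big)\to0.$$

## 3. The proof of theorems 1–3

This section reduces the theorems to a few deterministic quantities. As in Knapik et al. (2016), we work with the explicit marginal likelihood. The positive constants $c,C$ may change from line to line and do not depend on $T$ or $\lambda$. We take $T$ sufficiently large, and abbreviate "with probability tending to one" to "whp". A hat indicates evaluation at $\hat\lambda$.

Put $L=\log T$ and $K=\lfloor T\rfloor$. We parametrise $\lambda$ by $p=2\alpha+1$ and $N=(Ts^2)^{1/p}$. Under the prior, the $k$th coefficient of $h=\sqrt T\theta$ has variance

$$\tau_k=(N/k)^p\quad(k\le K),\qquad\tau_k=0\quad(k>K).$$

Let $w_k=\tau_k/(1+\tau_k)$. We also write $\tau$ and $w$ for the corresponding diagonal $K\times K$ matrices. Define

$$S=\sum_k\log(1+\tau_k),\qquad\nu=\sum_kw_k,\qquad B=\sum_{k\ge1}\frac{T\theta_{0,k}^2}{1+\tau_k}.$$

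We have $\nu\le S$, and comparison of sums with integrals gives

$$\nu\le CN,\qquad S\le pN+CN,\qquad S\ge p(N-1-\log N)\ \text{ if }1\le N\le K.\tag{7}$$

Since $\tau_k$ is non-increasing in $k$,

$$(1+\tau_k)B\ge T\sum_{j\ge k}\theta_{0,j}^2.\tag{8}$$

Let $\ell$ be the normalised periodic local time, so that $\int_0^Tf(X_t)dt=T\int_0^1f\ell$ for bounded periodic $f$. By Pokern, Stuart and van Zanten (2013, theorem 4.1),

$$\|\ell-\rho\|_\infty\to0\ \text{ almost surely},\qquad\|\ell-\rho\|=O_P(T^{-1/2}).\tag{9}$$

Fix $0<c_0\le\frac12e^{-2\|\theta_0\|}$. Then $2c_0\le\rho\le1/(2c_0)$, so we may work on the event $c_0\le\ell\le1/c_0$.

Let $h_0=\sqrt T\theta_0$. Define the linear functional $\xi(f)=T^{-1/2}\int_0^Tf(X_t)dW_t$ on $H_K+\mathbb R\theta_0$. The vector $\xi=(\xi(\phi_k))_{k\le K}$ has $E\xi_k^2\le2$, so $\|\xi\|^2=O_P(T)$.

For a function $r$ with $c_0\le r\le1/c_0$, put

$$G_r=\Big(\int\phi_k\phi_l\,r\Big)_{k,l\le K},\qquad\pi_r=\Big(\int\phi_kh_0\,r\Big)_{k\le K},\qquad V_r=(G_r+\tau^{-1})^{-1}.$$

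Bessel's inequality gives $\|\pi_r\|\le C\sqrt T$. The function $h\mapsto h^\top\tau^{-1}h+\int(h-h_0)^2r$ on $H_K$ has minimiser $h_r=V_r\pi_r$ and minimum $B_r=\int h_0^2r-\pi_r^\top V_r\pi_r$. For $r=1$ the minimum is $B$. Hence

$$c_0B\le B_r\le B/c_0,\qquad\int(h_r-h_0)^2r\le B_r.\tag{10}$$

Completing the square gives

$$\begin{aligned}Q_r&:=\min_{h\in H_K}\Big\{h^\top\tau^{-1}h+\int(h-h_0)^2r-2\xi(h-h_0)\Big\}\\&=B_r-2\xi(h_r-h_0)-\xi^\top V_r\xi.\end{aligned}\tag{11}$$

Write $G=G_\ell$ and $V=V_\ell$. A subscript $(j)$ denotes the upper left $j\times j$ block. Since $\log(\mathcal L(\theta)/\mathcal L(\theta_0))=\xi(h-h_0)-\frac12\int(h-h_0)^2\ell$, Gaussian integration gives

$$D(\lambda):=-2\log\frac{\mathcal M(\lambda)}{\mathcal L(\theta_0)}=\log\det(I+\tau G)+Q_\ell,\qquad h\mid X^T\sim\mathcal N(h_\ell+V\xi,V).\tag{12}$$

The matrices $G$ and $\tau$ do not commute. The following lemma, proved in section 8, takes the place of diagonalisation. It uses the Frobenius norm $\|\cdot\|_F$, the trace norm $\|\cdot\|_{\rm tr}$, and the $\ell^1$- and $\ell^2$-norms $|\cdot|_1$ and $|\cdot|_2$.

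**Lemma 4.** *Let $G$ be any symmetric $K\times K$ matrix with spectrum in $[c_0,1/c_0]$. For $w\in[0,1]^K$ the inverse $A(w)=(I+w(G-I))^{-1}$ exists. The matrix $V(w)=A(w)w$ is symmetric, and equals $(G+\tau^{-1})^{-1}$ when $w=\tau(I+\tau)^{-1}$. With $C$ depending only on $c_0$:*

- *(a) $c_0w\le V(w)\le w/c_0$ and $\|V(w)\phi_k\|\le Cw_k$.*
- *(b) $\|V(w)-V(w')\|_F\le C|w-w'|_2$ and $\|V(w)-V(w')\|_{\rm tr}\le C|w-w'|_1$.*
- *(c) $\log\det(I+\tau G)=S-\log\det A(w)$ and $|\log\det A(w)-\log\det A(w')|\le C|w-w'|_1$. In particular $|\log\det A(w)|\le C\nu$.*
- *(d) If $w_k>0$ exactly for $k\le J$, then $V(w)=(G_{(J)}+w_{(J)}^{-1}-I)^{-1}$.*

The next result is proved in section 6.

**Theorem 5.** *There are constants $c,C$, depending only on $\delta$ and $c_0$, such that whp the following hold for all $\lambda\in\Lambda$ simultaneously:*

$$\xi^\top V\xi\le C(\nu+L),\qquad D\ge c(S+B)-CL,\tag{13}$$

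$$S-C(\nu+L)\le D\le S+C(\nu+B+L).\tag{14}$$

By definition $D(\hat\lambda)\le D(\lambda)+o(1)$. Also $T\,\mathrm{Risk}_T$ is the value of $\|h_\ell-h_0+V\xi\|^2+\operatorname{tr}V$ at $\hat\lambda$. Theorem 5, (10) and lemma 4(a) therefore show that whp, for all $\lambda\in\Lambda$,

$$\hat S+\hat B+T\,\mathrm{Risk}_T\le C\big(S(\lambda)+B(\lambda)+L\big).\tag{15}$$

The same holds with any subset of $\Lambda$ in place of $\Lambda$.

In section 4 we refine (15) to the exact position of $\hat\lambda$. This proves theorem 1 and part 1 of theorem 2. It also verifies the conditions of theorem 7 in section 5, which gives the rest of theorem 2. Theorem 3 is derived from (15) in section 7.

## 4. The asymptotic position of the marginal maximum likelihood estimator

We start with a coarse localisation.

**Lemma 6.** *For $c_1,C_1>0$ there is an integer $M=M(c_1,C_1)$ with the following property for large $T$. If $k\le\sqrt T$, $\log\tau_k\ge c_1L$ and $S\le C_1kL$, then*

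$$k<N\le Mk,\qquad p\ge L/M,\qquad\sum_{j>Mk}\tau_j\le T^{-3}.$$

*Proof.* We have $N>k$ because $\tau_k>1$. Take an integer $M_0>\max(1,2C_1/c_1)$. If $N\ge M_0^2k$, then $\log\tau_{M_0k}\ge\frac12\log\tau_k$. This would give $S\ge M_0kc_1L/2>C_1kL$.

So $N<M_0^2k$, and $p=\log\tau_k/\log(N/k)\ge c_1L/(2\log M_0)$. Finally $\sum_{j>Mk}\tau_j\le\frac{Mk}{p-1}(M_0^2/M)^p$, which is at most $T^{-3}$ if $M$ is large enough. ∎

### 4.1 Trigonometric polynomials

*Proof of theorem 1.* We have $m>d$, because $k!\le d^k$ for $k\le d$. Minimality of $m$ gives $\omega\ge0$, and $1-\omega=\log(m!/d^m)/\log(m/d)>0$.

For $j\ge2$, the exponent of 2 in $j!$ lies strictly between $0$ and $j$, whereas its exponent in $d^j$ is a multiple of $j$. Thus $j!\ne d^j$. Taking $j=m-1$ shows that $\omega>0$ when $d\ge2$.

The definition of $\omega$ says that $\sum_{k<m}\log(k/d)+\omega\log(m/d)=0$. Since $\log\tau_k=\log\tau_d-p\log(k/d)$, it follows that for every $\lambda$

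$$\sum_{k<m}\log\tau_k+\omega\log\tau_m=\kappa\log\tau_d,\qquad\kappa=m-1+\omega.$$

With $u=\log(\tau_d/T)=\log(s^2d^{-p})$, this gives

$$S=\kappa(L+u)+\log(1+\tau_m)-\omega\log\tau_m+\mathrm{Rem},\tag{16}$$

where

$$\mathrm{Rem}=\sum_{k<m}\log(1+1/\tau_k)+\sum_{k>m}\log(1+\tau_k)\ge0.$$

*Step 1: tightness.* Call a possibly random $\lambda=\lambda_T$ *tame* if, for some constants, $N\le C$, $p\ge cL$ and $\tau_d\ge cT/L$ whp. The point $\lambda^\circ$ with $N=m$ and $p=L/\log(m/d)$ is tame. At this point $u=0$, $\tau_m=1$, $\mathrm{Rem}\to0$ and $B\le\|\theta_0\|^2$. So (15) gives $\hat S+\hat B\le CL$ whp. By (8) and lemma 6 with $k=d$, the MMLE is tame.

For tame $\lambda$ there is a fixed $J\ge m$ with $\sum_{k>J}w_k\le T^{-3}$ whp. By lemma 4, the quantities $\operatorname{tr}V$, $\xi^\top V\xi$ and $\log\det A(w)$ are then $O_P(1)$.

As $h_0\in H_K$, we can minimise over $h-h_0\in H_K$ in (11). This gives

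$$Q_\ell=h_0^\top\tau^{-1}h_0-(\xi-\tau^{-1}h_0)^\top V(\xi-\tau^{-1}h_0),$$

and the posterior mean of $h$ is $h_0+V(\xi-\tau^{-1}h_0)$. Here $\|\tau^{-1}h_0\|\le CL/\sqrt T$ whp. This proves part 1.

For $k<d$ we have $T/\tau_k\le CL(1-1/d)^p$ whp, which tends to zero. Hence $h_0^\top\tau^{-1}h_0=\theta_{0,d}^2e^{-u}+o_P(1)$. Put $f_1(u)=\kappa u+\theta_{0,d}^2e^{-u}$. By (12) and (16), every tame $\lambda$ satisfies

$$D=\kappa L+f_1(u)+\log(1+\tau_m)-\omega\log\tau_m+\mathrm{Rem}-\log\det A(w)-\xi^\top V\xi+o_P(1).\tag{17}$$

In particular $D(\hat\lambda)\le D(\lambda^\circ)+o(1)=\kappa L+O_P(1)$. The function $f_1$ is bounded below and tends to infinity as $|u|\to\infty$. Moreover

$$\log(1+\tau_m)-\omega\log\tau_m\ge\max\{(1-\omega)\log\tau_m,\,-\omega\log\tau_m\}\ge0.$$

Consequently $\hat\lambda$ satisfies

$$u=O_P(1),\qquad\tau_m=O_P(1),\qquad\tau_m^{-\omega}=O_P(1).\tag{18}$$

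*Step 2: the limiting criterion.* Let $\lambda$ be tame and satisfy (18). Then $\sum_{k>m}\tau_k\le\tau_m\sum_{k>m}(m/k)^p\to0$. Also $\tau_{m-1}\to\infty$. For $d\ge2$ this follows from $\tau_{m-1}=\tau_m(m/(m-1))^p$ and $\omega>0$. For $d=1$ it follows from $m-1=d$.

Thus $\mathrm{Rem}\to0$ and $|w-w^\circ|_1\to0$, where $w^\circ=(1,\dots,1,w_m,0,\dots,0)$. With $V^\circ=V(w^\circ)$, lemma 4 gives

$$\|V-V^\circ\|_{\rm tr}\to0,\qquad\|(V-V^\circ)\xi\|\to0,\qquad\xi^\top(V-V^\circ)\xi\to0.\tag{19}$$

For the last two limits, first set the weights beyond $J$ to zero. This changes $V$ by $O(T^{-3})$, while $\|\xi\|^2=O_P(T)$. After that only $\xi_1,\dots,\xi_J$ are involved.

Let $g=\det G_{(m)}/\det G_{(m-1)}\in[c_0,1/c_0]$ be the Schur complement, and put $v=g\tau_m/(1+g\tau_m)$. Linearity of the determinant in the $m$th row, and block inversion, give

$$\frac{1+\tau_m}{\det A(w^\circ)}=(1+g\tau_m)\det G_{(m-1)},\qquad V^\circ=(1-v)G_{(m-1)}^{-1}+vG_{(m)}^{-1}.\tag{20}$$

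For $j\ge d$ we have $\sqrt T(\tilde\theta_j-\theta_0)=G_{(j)}^{-1}\xi$. Therefore $\zeta^2=\xi^\top(G_{(m)}^{-1}-G_{(m-1)}^{-1})\xi$. By (9) and the martingale central limit theorem, $G_{(m)}\to\Gamma_{(m)}$ and $(\xi_k)_{k\le m}$ is asymptotically $\mathcal N(0,\Gamma_{(m)})$. The matrix $\Gamma_{(m)}^{1/2}(\Gamma_{(m)}^{-1}-\Gamma_{(m-1)}^{-1})\Gamma_{(m)}^{1/2}$ is an orthogonal projection of rank one. So $\zeta^2$ is asymptotically $\chi^2_1$.

Substituting (19) and (20) into (17), and using lemma 4(c), we obtain

$$D=D_0+f_1(u)+f_2(v)+o_P(1),\qquad f_2(v)=-\omega\log v-(1-\omega)\log(1-v)-\zeta^2v.\tag{21}$$

Here $D_0$ does not depend on $\lambda$, and the first term of $f_2$ is omitted when $\omega=0$.

*Step 3: minimisation.* The function $f_1$ has its unique minimum at $u_*=\log(\theta_{0,d}^2/\kappa)$. On $(0,1)$ we have

$$f_2'(v)=\frac{v-\omega}{v(1-v)}-\zeta^2,\qquad f_2''(v)\ge1.$$

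So $v_*$ minimises $f_2$, and $f_2(v)-f_2(v_*)\ge\frac12(v-v_*)^2$. This includes the case $\omega=0$, where $v_*=(1-\zeta^{-2})_+$. The equation for $v_*$ gives $v_*\ge\omega$ and $1-v_*\ge(1-\omega)/(1+\zeta^2)$.

The pair $(u,\tau_m)$ determines $\lambda$ through

$$p=\frac{L+u-\log\tau_m}{\log(m/d)},\qquad N=m\tau_m^{1/p}.\tag{22}$$

Hence the choice $u=u_*$, $v=\max(v_*,1/T)$ defines whp a point $\lambda'\in\Lambda$, which is tame and satisfies (18). At this point $f_2(v)=f_2(v_*)+o_P(1)$. Applying (21) to both sides of $D(\hat\lambda)\le D(\lambda')+o(1)$ yields $\hat u\to u_*$ and $\hat v-v_*\to0$.

Part 3 now follows from (18) and (22). For part 2, the squared Wasserstein distance between $\mathcal N(a,V)$ and $\mathcal N(a',V')$ is at most

$$\|a-a'\|^2+\|V^{1/2}-V'^{1/2}\|_F^2\le\|a-a'\|^2+\|V-V'\|_{\rm tr},$$

by the Powers–Størmer inequality. Combine this with (19), (20) and the posterior mean found in step 1. ∎

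### 4.2 Regularly decaying coefficients

*Proof of theorem 2, part 1.* The function $\psi$ is non-decreasing and tends to infinity, and the limit in (5) is continuous. So $\psi(k)/\psi(n)-(k/n)^\gamma\to0$ uniformly over $k\le Cn$, for any $C$. Since $\psi(n-1)<L\le\psi(n)$, we get

$$\max_{k\le Cn}\big|\psi(k)/L-(k/n)^\gamma\big|\to0.\tag{23}$$

Taking $x=2$ in (5) shows that $\log\psi(k)/\log k\to\gamma$. Hence $n=L^{1/\gamma+o(1)}$.

Suppose that $y_0\ge1$ and $b>0$ satisfy

$$1-x^\gamma\le b\log(y_0/x)\quad\text{for all }x>0.\tag{24}$$

For $y>y_0$, consider the point $N=yn$, $p=bL$. By (23) and (24), uniformly over $k\le N$,

$$T\theta_{0,k}^2/\tau_k\le\exp\big(L-\psi(k)-p\log(N/k)\big)\le T^{-b\log(y/y_0)+o(1)}.$$

Also $T\sum_{k>N}\theta_{0,k}^2=T^{1-y^\gamma+o(1)}$. Thus $B\to0$ at this point.

The pair $(y_0,b)=(y_\gamma,b_\gamma)$ satisfies (24). Indeed, the left side minus the right side is concave in $\log x$, and it vanishes together with its derivative at $x_\gamma=(1+\gamma)^{-1/\gamma}=y_\gamma/e$. Since $y>y_\gamma$ is arbitrary, (7), (14) and (15) show that whp

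$$D(\hat\lambda)\le(b_\gamma y_\gamma+o(1))nL,\qquad\hat S+\hat B\le CnL.\tag{25}$$

Take $k=\lceil x_\gamma n\rceil$. We have $1-x_\gamma^\gamma=b_\gamma$ and $nL=T^{o(1)}$. So (8), (23) and (25) give

$$\hat p\log(\hat N/k)=\log\hat\tau_k\ge(b_\gamma-o(1))L.$$

By lemma 6, $z=\hat N/k$ lies in $(1,M]$, and so $\hat\nu\le Cn$. The lower bounds in (7) and (14) then give $D(\hat\lambda)\ge(1-o(1))\hat p\hat N-o(nL)$. Together with (25), this shows that whp

$$(b_\gamma-o(1))\frac z{\log z}\le\frac{\hat p}L\,z\le eb_\gamma+o(1).$$

On $(1,\infty)$ the function $z/\log z$ has its unique minimum $e$ at $z=e$, and it tends to infinity at both ends. Hence $z\to e$ and $\hat p/L\to b_\gamma$. ∎

## 5. Loss and coverage at the favourable hyper-parameters

**Theorem 7.** *Let $\theta_0$ have regular decay, and let $y>1$ and $b>0$. Let $\lambda$ be a possibly data-dependent hyper-parameter with $N/n\to y$, $p/L\to b$, and $B\le CnL$ whp. Then parts 2 and 3 of theorem 2 hold for the mean $\hat\theta$ and the credible radius $R_T$ of $\Pi_\lambda(\cdot\mid X^T)$, with $(y,b)$ in place of $(y_\gamma,b_\gamma)$.*

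By section 4.2 this applies to $\hat\lambda$, and so completes the proof of theorem 2. The pair $(1,\gamma)$ also satisfies (24). Hence theorem 7 applies to $N=yn$, $p=\gamma L$ for every $y>1$, as claimed after theorem 2.

*Proof.* Choose $\epsilon_T'\downarrow0$ so slowly that whp $\lambda$ belongs to

$$\Lambda_0=\{|N/n-y|+|p/L-b|\le\epsilon_T'\}.$$

Let $J=\lceil Mn\rceil$, with $M>2y$ so large that $\sum_{k>J}\tau_k\le T^{-3}$ on $\Lambda_0$. Put

$$\bar V=(\Gamma_{(J)}+\tau_{(J)}^{-1})^{-1},\qquad\Delta=\operatorname{tr}(\bar V-\bar V\Gamma_{(J)}\bar V)=\sum_{k\le J}\tau_k^{-1}\|\bar V\phi_k\|^2.$$

We use two lemmas, both proved in section 8.

**Lemma 8.** *There is a universal constant $C$ such that, for all $J\le K$ and $0<\epsilon<1$, the set $\{(w_k)_{k\le J}:\lambda\in\Lambda\}$ is covered by at most $(C/\epsilon)^C$ Euclidean balls of radius $\epsilon\sqrt J$ with centres in the set.*

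**Lemma 9.** *Uniformly on $\Lambda_0$,*

$$\operatorname{tr}\bar V=(yI_1+o(1))n,\qquad\operatorname{tr}\bar V^2=(yI_2+o(1))n,\qquad\Delta=\frac{yI_1}b\frac nL+o\Big(\frac nL+\sqrt n\Big).$$

*Step 1: the bias.* Take $1<y_1<y$ and $k_1=\lceil y_1n\rceil$. Write $h_0=h'+h''$, where $h'$ is the projection on $H_{k_1}$. By (23), $\|h''\|\le T^{-c}$. On $\Lambda_0$ we have $\tau_{k_1}\ge T^c$, and $\|\tau^{-1}h'\|^2\le2B/\tau_{k_1}$. Since $\|\pi_\ell-Gh'\|\le C\|h''\|$ and $VG-I=-V\tau^{-1}$,

$$\|h_\ell-h_0\|\le C\big(\|\tau^{-1}h'\|+\|h''\|\big)=O_P(T^{-c}).$$

*Step 2: Gaussian approximation.* Each entry of $G_{(J)}-\Gamma_{(J)}$ is bounded by $2\|\ell-\rho\|$. By (9), its operator norm is $O_P(JT^{-1/2})$, where $J=T^{o(1)}$. First delete the weights beyond $J$, as in (19), and then use the resolvent identity. This gives

$$\|V-\bar V\|_{\rm tr}+\|(V-\bar V)\xi\|=O_P(T^{-1/3}).\tag{26}$$

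We now apply the standard device of completing a quadratic variation. Let $\eta=T^{-1/3}$ and $Y_t=T^{-1/2}\int_0^t(\phi_k(X_u))_{k\le J}\,dW_u$, so that $\langle Y\rangle_T=G_{(J)}$. Let $\sigma$ be the first time at which

$$\Sigma_t=(1+\eta)\Gamma_{(J)}-\langle Y\rangle_t$$

is singular, or $T$ if this is earlier. Whp $\sigma=T$ and $\|\Sigma_\sigma\|\le C\eta$. With an independent standard normal vector $Z$, put

$$\bar\xi=(1+\eta)^{-1/2}\big(Y_\sigma+\Sigma_\sigma^{1/2}Z\big).$$

For $a\in\mathbb R^J$, the bounded martingale $\exp(ia^\top Y_t+\frac12a^\top\langle Y\rangle_ta)$ has mean one at time $\sigma$. Integrating out $Z$ in the characteristic function therefore shows that $\bar\xi\sim\mathcal N(0,\Gamma_{(J)})$ exactly. Moreover $\|\bar\xi-Y_T\|=O_P(\sqrt{\eta J})$.

Since $\|\bar\xi\|=O_P(\sqrt J)$, step 1, (12) and (26) yield

$$T\|\hat\theta-\theta_0\|^2=\operatorname{tr}\bar V-\Delta+U(\lambda)+o_P(1),\qquad U(\lambda)=\|\bar V\bar\xi\|^2-\operatorname{tr}(\bar V\Gamma_{(J)}\bar V).\tag{27}$$

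*Step 3: removing the dependence on the data.* For deterministic $\lambda',\lambda''$, the difference $U(\lambda')-U(\lambda'')$ is a centred Gaussian quadratic form. Its Orlicz norm for the function $e^x-1$ is at most

$$C\|\bar V(\lambda')^2-\bar V(\lambda'')^2\|_F\le C|w'-w''|_2,$$

by lemma 4(b) in dimension $J$.

On $\Lambda_0$, the weight $w_k$ tends uniformly to one for $k\le(y-\epsilon)n$, and to zero for $k\ge(y+\epsilon)n$, for every $\epsilon>0$. So the diameter of $\Lambda_0$ in this metric is $o(\sqrt J)$. Let $\lambda_0$ be the point $N=yn$, $p=bL$. The chaining inequality bounds the expected oscillation by a constant times the integral of the metric entropy up to the diameter (van der Vaart and Wellner, 1996, corollary 2.2.5). By lemma 8,

$$E\sup_{\lambda'\in\Lambda_0}|U(\lambda')-U(\lambda_0)|\le C\sqrt J\int_0^{o(1)}\log(C/\epsilon)\,d\epsilon=o(\sqrt n).$$

The variable $U(\lambda_0)$ is distributed as $\sum_ja_j(Z_j^2-1)$, where the $a_j\in[0,1/c_0]$ are the eigenvalues of $\bar V\Gamma_{(J)}\bar V$. By lemma 9,

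$$\sum_ja_j^2=\operatorname{tr}\bar V^2+O(\Delta)=(yI_2+o(1))n.$$

Put $\sigma_n^2=2yI_2n$. By Lyapunov's theorem, $U(\lambda_0)/\sigma_n$ is asymptotically standard normal. Hence so is $U(\lambda)/\sigma_n$.

*Step 4: the radius.* Under the posterior, $T\|\theta-\hat\theta\|^2$ is a sum of independent $\chi_1^2$ variables, weighted by the eigenvalues of $V$. These eigenvalues are at most $1/c_0$. Lyapunov's theorem, (26) and lemma 9 give

$$TR_T^2=\operatorname{tr}\bar V+\sigma_n\big(\Phi^{-1}(q)+o_P(1)\big).\tag{28}$$

Part 2 follows from (27), (28) and lemma 9. The credible ball contains $\theta_0$ if and only if

$$U(\lambda)/\sigma_n\le\Phi^{-1}(q)+\Delta/\sigma_n+o_P(1).$$

By lemma 9,

$$\frac\Delta{\sigma_n}=(1+o_P(1))\frac{I_1}b\sqrt{\frac y{2I_2}}\frac{\sqrt n}L+o_P(1).$$

Part 3 follows on passing to subsequences along which $\sqrt n/L$ converges in $[0,\infty]$. ∎

## 6. The proof of theorem 5

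Let $\eta\in(0,1/2]$ be a constant to be chosen below, and put $r_\pm=(1\pm\eta)\rho$. By (9), the event $F=\{r_-\le\ell\le r_+\}$ holds whp. For deterministic $f$, the exponential martingale gives

$$E\big[e^{\xi(f)}1_F\big]\le\exp\Big(\frac12\int f^2r_+\Big).\tag{29}$$

*A fixed hyper-parameter.* For $r\in\{r_-,r_+\}$, (10) gives $\int(h_r-h_0)^2r_+\le3B_r$. By (29), for $x>0$ we have

$$2|\xi(h_r-h_0)|\le2\sqrt{6B_rx}\le\tfrac12B_r+12x\tag{30}$$

on $F$, outside an event of probability $2e^{-x}$.

Let $\mu_1\ge\dots\ge\mu_K$ be the eigenvalues of $\tau^{1/2}G_{r_-}\tau^{1/2}$. By the Courant–Fischer theorem, $c_0\tau_k\le\mu_k\le\tau_k/c_0$. The matrix $G_{r_-}V_{r_-}$ has eigenvalues $\mu_k/(1+\mu_k)$, so its trace $\bar\nu$ is at most $\nu/c_0$.

For the quadratic term we use the Gaussian mixing argument of Hsu, Kakade and Zhang (2012). Put $a=\eta(1-\eta)/(1+\eta)$ and integrate (29) over $f\sim\mathcal N(0,aV_{r_-})$. This gives

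$$E\Big[\exp\Big(\frac a2\xi^\top V_{r_-}\xi\Big)1_F\Big]\le\det(I-\eta G_{r_-}V_{r_-})^{-1/2}\le\exp\Big(\frac{\eta\bar\nu}{2(1-\eta)}\Big).$$

We have $(1+\eta)/(1-\eta)^2\le1+10\eta$ and $a\ge\eta/3$. So on $F$, outside an event of probability $e^{-x}$,

$$\xi^\top V_{r_-}\xi\le(1+10\eta)\bar\nu+6x/\eta.\tag{31}$$

*All hyper-parameters.* By lemma 8 with $J=K$, the weight vectors have a Euclidean $T^{-2}$-net with at most $T^{C_2}$ elements, where $C_2$ is universal. Take $x=(C_2+1)L$. By the union bound, (30) and (31) hold whp on the entire net.

Passing from any $\lambda$ to a nearest element of the net changes $V_{r_\pm}$ by at most $CT^{-2}$ in Frobenius norm, by lemma 4(b). Whp $\|\xi\|^2\le T^{3/2}$, and $\|\pi_r\|^2\le CT$. Hence each of

$$B_r,\qquad\xi(h_r-h_0)=\xi^\top V_r\pi_r-\xi(h_0),\qquad\xi^\top V_r\xi,\qquad\bar\nu$$

changes by $o(1)$, uniformly in $\lambda$. So whp (30) and (31) hold on all of $\Lambda$, with $x=(C_2+2)L$.

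*Conclusion.* On $F$ we have $V\le V_{r_-}$, which gives the first bound in (13). By the variational definition (11), also $Q_{r_-}\le Q_\ell\le Q_{r_+}$. Therefore

$$\tfrac12c_0B-(1+10\eta)\bar\nu-CL/\eta\le Q_\ell\le C(B+L).$$

Together with lemma 4(c), this proves (14).

Let $\chi(\mu)=\log(1+\mu)-\mu/(1+\mu)$, which is positive and increasing for $\mu>0$. Since $\det(I+\tau G)\ge\prod_k(1+\mu_k)$ on $F$,

$$D\ge\sum_k\chi(\mu_k)-10\eta S/c_0+\tfrac12c_0B-CL/\eta.$$

For $\tau_k\ge1$ we have $\chi(\mu_k)\ge\chi(c_0\tau_k)\ge c\log(1+\tau_k)$. Put $S'=\sum_{k\le N}\log(1+\tau_k)$. If $N\ge K$, then $S'=S$. Otherwise $S'\ge(N-1)\log2$ and $S-S'\le1+N/(2\delta)$.

In both cases $\sum_k\chi(\mu_k)\ge c_2S-C$, where $c_2>0$ depends only on $\delta$ and $c_0$. The choice $\eta=\min(1/2,c_0c_2/20)$ gives the second bound in (13). ∎

## 7. Upper and lower bounds for the risk

*Proof of theorem 3.*

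*Part 1.* Take $N=T^{1/(1+2\beta)}$ and $p=2(\beta+\delta)+1$. Then $1/(1+\tau_k)\le(k/N)^{2\beta}$ for every $k$. So $S+B\le CN$, and (15) applies.

*Part 2.* Take $k=\lceil(L/a)^{1/\gamma}\rceil$, $N=ek$ and $p=L$. Then $\tau_j\ge T$ for $j\le k$, and $T\sum_{j>k}\theta_{0,j}^2\le C$. So $B\le C$ and $S\le CkL$, and (15) applies.

*Part 3.* Let $M$ be an integer to be chosen below. For integers $k_j$, put $L_j=2k_j^\gamma$, $T_j=e^{L_j}$ and

$$\theta_0=\sum_j\Big(T_j^{-1/4}\phi_{k_j}+\sqrt{k_jL_j/T_j}\,\phi_{(M+1)k_j}\Big).$$

Choose the $k_j$ large and rapidly increasing, so that $k_{j+1}>(M+1)k_j$, $\|\theta_0\|\le1$ and $T_j\sum_{k\ge k_{j+1}}\theta_{0,k}^2\le1$. Condition (6) holds with $a=(M+1)^{-\gamma}$.

Consider $T=T_j$ and write $k=k_j$. At $N=ek$, $p=L$ we have $B\le kL+2$ and $S\le CkL$. We may take $c_0=\frac12e^{-2}$. So (15) gives $\hat S+\hat B\le C_1kL$ whp, where $C_1$ depends only on $\delta$, and in particular not on $M$. We choose $M=M(1/3,C_1)$ from lemma 6.

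By (8), $\hat\tau_k\ge T^{1/3}$ whp. Lemma 6 then gives $\hat N\le Mk$ and $\hat w_{(M+1)k}\le T^{-3}$. Recall that $\sqrt T\hat\theta=V(\pi_\ell+\xi)$ and $\|\pi_\ell+\xi\|=O_P(\sqrt T)$. By lemma 4(a), the coefficient of $\sqrt T\hat\theta$ with index $(M+1)k$ tends to zero. Hence whp

$$T\|\hat\theta-\theta_0\|^2\ge kL/2,\qquad TR_T^2\le\frac{\operatorname{tr}V}{1-q}\le Ck.$$

Since $k=(L/2)^{1/\gamma}$, both assertions follow.

*Part 4.* For $\Lambda_1$, use $(\alpha,s)=(\sqrt L,1)$ in (15). For fixed $s$, use $(\sqrt L,s)$. At these points $N\le e^{C\sqrt L}$ and $B\le Cd^p$, so whp $\hat B\le e^{C\sqrt L}$. For fixed $\alpha$, the choice $N=T^{1/(p+1)}$ gives $\hat B\le C\sqrt T$. In all three cases (8) yields $\hat\tau_d\ge T^{1/3}$.

In all three cases also $\hat p\le C\sqrt L$. This needs an argument only for fixed $s$. There (8) gives $Ts^2d^{-\hat p}=\hat\tau_d\ge cTe^{-C\sqrt L}$, and $d\ge2$.

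It follows that $\log\hat N\ge(\log\hat\tau_d)/\hat p\ge c\sqrt L$. Let $j=\lfloor e^{c\sqrt L}\rfloor$. By lemma 4(a), the first $j$ coefficients of $\sqrt T\theta$ have posterior covariance at least $(c_0/2)I$. By Anderson's inequality, the posterior mass of $\{T\|\theta-\theta_0\|^2\le c_0j/4\}$ is at most $P(\chi_j^2\le j/2)$, which tends to zero. ∎

## 8. Matrix, covering and trace estimates

*Proof of lemma 4.* First let $w\in(0,1)^K$. Since $w^{-1}=I+\tau^{-1}$,

$$G+\tau^{-1}=w^{-1}\big(I+w(G-I)\big),\qquad c_0w^{-1}\le G+\tau^{-1}\le w^{-1}/c_0.$$

So $A$ exists, $V=Aw=(G+\tau^{-1})^{-1}$, and $c_0w\le V\le w/c_0$. The identity $A=I-V(G-I)$ gives $\|A\|\le C$. By continuity these bounds, and invertibility, extend to $[0,1]^K$. This proves (a).

Part (b) follows from the resolvent identity in the form

$$V(w)-V(w')=A(w)(w-w')A(w')^\top.$$

For (c), note that $I+\tau G=(I+\tau)A^{-1}$ and $A(0)=I$. The partial derivative of $-\log\det A$ with respect to $w_k$ is $((G-I)A)_{kk}$, which is bounded by $C$. In (d), the matrix $I+w(G-I)$ is block triangular with the identity as its lower block, and the formula follows by inversion. ∎

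*Proof of lemma 8.* As a function of $k$, the weight $w_k$ is the logistic function applied to an element of the span of $1$ and $\log k$. A fixed monotone transform of a two-dimensional function space is a VC-subgraph class of bounded index. A class of this kind with envelope one has $L^2(Q)$-covering numbers at most $(C/\epsilon)^C$ for every probability measure $Q$. See van der Vaart and Wellner (1996, lemmas 2.6.15 and 2.6.18 and theorem 2.6.7). Take $Q$ uniform on $\{1,\dots,J\}$. ∎

Lemma 9 is a limit theorem of the type in Grenander and Szegő (1958). We give a direct proof.

*Proof of lemma 9.* Take an arbitrary sequence $T\to\infty$ with points $\lambda_T\in\Lambda_0$. Suppose that $k=k_T$ satisfies $k\to\infty$, $J-k\to\infty$, and $1/\tau_{k+j}\to a\in[0,\infty)$ for each fixed $j\in\mathbb Z$. We claim that

$$\langle\phi_k,\bar V\phi_k\rangle\to\int_0^1(\rho+a)^{-1},\qquad\|\bar V\phi_k\|^2\to\int_0^1(\rho+a)^{-2}.\tag{32}$$

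Given $\epsilon>0$, choose a trigonometric polynomial $f$ with $\|(\rho+a)f-1\|_\infty\le\epsilon$. For large $k$, the product $f\phi_k$ is a linear combination of the $\phi_{k+j}$ with $|j|$ bounded. So it lies in $H_J$, and $\|\tau^{-1}(f\phi_k)-af\phi_k\|\to0$. The operator $\Gamma_{(J)}$ is multiplication by $\rho$ followed by projection on $H_J$. Therefore

$$\big\|(\Gamma_{(J)}+\tau_{(J)}^{-1})(f\phi_k)-\phi_k\big\|\le\epsilon+o(1).$$

Apply $\bar V$, which has norm at most $1/c_0$, and let $\epsilon\to0$. This gives $\|\bar V\phi_k-\phi_k/(\rho+a)\|\to0$. Now (32) follows from the Riemann–Lebesgue lemma.

For the first two traces, take $k=\lceil xN\rceil$. If $0<x<1$, then (32) holds with $a=0$. If $x>1$, then $\|\bar V\phi_k\|\le Cw_k\to0$. Writing the traces as $N$ times an integral over $x$, bounded convergence gives $\operatorname{tr}\bar V/N\to I_1$ and $\operatorname{tr}\bar V^2/N\to I_2$.

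By lemma 4(a), the $k$th term $\Delta_k=\tau_k^{-1}\|\bar V\phi_k\|^2$ of $\Delta$ is at most $C\min(\tau_k,1/\tau_k)$. Comparison with an integral gives $\Delta\le C(1+N/p)$. This proves the assertion along subsequences on which $n/L$ is bounded.

It remains to treat $n/L\to\infty$, that is, $p/N\to0$. Set $\Delta_k=0$ for $k\notin\{1,\dots,J\}$ and $k(x)=\lceil N(1+x/p)\rceil$. Then

$$\Delta=\frac Np\int_{\mathbb R}\Delta_{k(x)}\,dx.$$

For fixed $x$, (32) applies with $a=e^x$. The integrand is bounded by $C(1+x/2)^{-2}$ for $x>0$ and by $Ce^x$ for $x\le0$. Dominated convergence gives

$$\frac pN\Delta\to\int_0^1\int_{\mathbb R}\frac{e^x}{(\rho(z)+e^x)^2}\,dx\,dz=I_1.\qquad∎$$

## 9. Discussion

On the Sobolev scale, joint estimation of smoothness and scale was known to widen the proven range of adaptation. For very smooth drifts it changes the rate itself. For a trigonometric polynomial with $d\ge2$ it gives the parametric rate, which is out of reach for either one-parameter MMLE and for the MMLE over $\Lambda_1$. No truncation level has to be estimated.

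The threshold $\gamma=1/2$ comes from the width of the fitted cut-off. The weights $w_k$ fall from one to zero over a window of about $N/p$ indices. This window produces the gap $\Delta$ between the posterior variance and the sampling variance, while the squared loss fluctuates on the scale $\sqrt N$. For fixed $\alpha$ the gap is of order $N$, as in Freedman (1999). The MMLE takes $p$ of order $\log T$, so the gap is negligible exactly when $N=o((\log T)^2)$.

With $\ell=\rho=1$ and $\xi$ an isonormal Gaussian process, the proofs apply to the white noise model. In the diffusion model the invariant density enters the loss and the coverage, but it does not affect $m$, $\omega$, $y_\gamma$ or $b_\gamma$.

Theorems 1 and 2 are statements about a fixed drift. By part 3 of theorem 3, theorem 2 does not extend to all analytic drifts. We have not studied hierarchical priors on $(\alpha,s)$. In the setting of theorem 1 the tail of the hyperprior may matter, because both $\hat\alpha$ and $D(\hat\lambda)$ are of order $\log T$ when $d\ge2$.
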